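\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\def \vs {\vskip 0.2cm}
\def \n {\noindent}
\def \bE {{\mathbb E}}
\def \tE {\widetilde{\mathbb E}}
\def \vep {\varepsilon}

\begin{document}

\title{On high moments of compound Poisson distribution:\\ a short proof by exponential tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the moments $M_k(x)$ of $Y=X_1+\dots+X_{N}$, where $N$ is Poisson with mean $x$ and the i.i.d. real weights $X_j$ have a moment generating function that is finite near zero. Khorunzhiy gave a formula for the leading term of $M_k(x_k)$, $k\to\infty$, in three regimes: $x_k$ much greater than $k$, proportional to $k$, and, under growth conditions on the generating function, much smaller than $k$. We derive all three cases from one explicit inequality, obtained by tilting the law of $Y$. The proof uses no local limit theorem, no contour integral and no Stirling formula.

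For weights of both signs the formula can fail. We show that in these regimes it holds if and only if the negative values of $Y$ give a negligible contribution to the $k$-th moment, which is automatic for non-negative weights. When all moments of the weights are non-negative, we also find the correction factor.
\end{abstract}

\section{Introduction, main result and discussion}

The compound Poisson law is the standard model for the total of a random number of independent contributions, such as the claims on an insurer or the weights of the edges at a vertex of a sparse random graph. It is the law of
$$
Y_x=X_1+\dots+X_{N_x},
\eqno (1.1)
$$
where the weights $X_j$ are independent copies of a real random variable $X$, and $N_x$ is an independent Poisson variable with mean $x>0$. We write $V_j=\bE X^j$ and $M_k(x)=\bE Y_x^k$. With $y_+=\max(y,0)$, we have
$$
M_k(x)=M_k^+(x)+(-1)^kM_k^-(x),\qquad M_k^{\pm}(x)=\bE(\pm Y_x)_+^k .
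\eqno (1.2)
$$

For $X=1$, the $M_k(x)$ are the Bell polynomials and the $M_k(1)$ are the Bell numbers. The asymptotics of the numbers is classical \cite{dB,MW} (see \cite{HLZ} for a recent elementary treatment), and that of the polynomials is studied in \cite{Do,El,K19}. General weights were considered by Khorunzhiy \cite{K20}. Our aim is a short proof of the main result of that paper, \cite[Theorem 1.1]{K20}.

As in \cite{K20}, we suppose throughout that for some $u_0\in(0,\infty]$ the series $\sum_j V_ju^j/j!$ converges on $[0,u_0)$. Equivalently,
$$
H(u)=\bE e^{uX}<\infty,\qquad |u|<u_0 .
\eqno (1.3)
$$
Put $r=1$ if $u_0=\infty$ and $r=(u_0-u)/2$ otherwise, and let $Q(u)=H(u+r)/r^3$. The regime of small $x_k/k$ requires two growth conditions, which are (1.6) and (1.7) of \cite{K20}: for some $0<\alpha<1/2$,
$$
{Q(u)\over H''(u)^{1+\alpha}}\to0,\qquad u\to u_0,
\eqno (1.4)
$$
$$
{u\,H''(u)^{(3+2\alpha)/4}\over H(u)}\to0,\qquad u\to u_0 .
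\eqno (1.5)
$$
The third condition (1.8) of \cite{K20} will not be used.

Let $x_k=\chi_kk>0$ be a sequence for which the equation
$$
u_kH'(u_k)={1\over\chi_k}
\eqno (1.6)
$$
has a solution $u_k\in(0,u_0)$. Then $P(X>0)>0$, the function $H$ is strictly convex, and the solution is unique. The leading term proposed in \cite{K20} is
$$
R_k=\left({k\over u_k}\exp\left\{{H(u_k)-1\over u_kH'(u_k)}-1\right\}\right)^k
{1\over\sqrt{\chi_ku_k\big(H'(u_k)+u_kH''(u_k)\big)}} .
\eqno (1.7)
$$

\vs\n {\bf Theorem 1.1.} {\it Assume (1.3) and (1.6), and let $k\to\infty$ in one of the following regimes:
\begin{itemize}
\item[(A)] $\chi_k\to\infty$;
\item[(B)] $\chi_k=\chi>0$ is constant;
\item[(C)] $\chi_k\to0$, $\inf_k x_k>0$, and conditions (1.4), (1.5) hold.
\end{itemize}
Then the relation
$$
M_k(x_k)=R_k\big(1+o(1)\big)
\eqno (1.8)
$$
holds if and only if $M_k^-(x_k)=o\big(M_k^+(x_k)\big)$. In particular, it holds whenever $X\ge0$. Moreover, for weights of arbitrary sign,
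$$
M_k^+(x_k)=R_k\big(1+o(1)\big)
\eqno (1.9)
$$
in regimes (B) and (C), and also in regime (A) if $V_1\ge0$.}

\vs\n {\it Remark.} In regime (C), the assumptions $\inf_kx_k>0$ and (1.4) can be replaced by their consequence
$$
{Q(u_k)\over\sqrt{x_k}\,H''(u_k)^{1+\alpha}}\to0,\qquad k\to\infty .
\eqno (1.10)
$$
This covers the vanishing $x_k$ allowed in the remark that follows the theorem in \cite{K20}.

\vs
The statement in \cite{K20} is (1.8) with no assumption on signs, although its proof uses $V_j\ge0$, for example after formula (2.26) there. Some assumption is unavoidable, since the odd moments vanish when $X$ is symmetric. Theorem 1.1 gives the necessary and sufficient one. This condition can be checked with the help of
$$
D_k=x_k\big(H(u_k)-H(-u_k)\big),
\eqno (1.11)
$$
and we record one criterion for each regime.

\vs\n {\bf Corollary A.} {\it In regime (A), relation (1.8) is true if $V_1>0$ and false if $V_1<0$. If $V_1=0$, it is true provided that $D_k\to+\infty$.}

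\vs\n {\bf Corollary B.} {\it In regime (B), where $u_k=u$ is constant, relation (1.8) is true if $H(u)>H(-u)$.}

\vs\n {\bf Corollary C.} {\it In regime (C), relation (1.8) is true if $\limsup_{u\to u_0}H(-u)/H(u)<1$.}

\vs
If $V_j\ge0$ for all $j$, the answer is completely explicit: in each of the three regimes, (1.8) holds if and only if $D_k\to\infty$ (Proposition 4.1). For symmetric $X$, relations (1.2) and (1.9) give $M_k(x_k)=2R_k(1+o(1))$ along even $k$. The factor $2$ is absent from \cite{K20}; it does not affect the corollaries on $k$-th roots drawn there.

Let us compare our argument with the earlier ones. Following \cite{TE,K19}, the proof in \cite{K20} represents $M_k(x)$ through one atom of an auxiliary integer-valued random variable. It establishes a central limit theorem for this variable by means of Cauchy estimates. It then obtains a local limit theorem by cutting the inversion integral into a central and an outer part, with cut-offs and outer bounds that depend on the regime, and it ends with the Stirling formula. In analytic terms this is the saddle-point method on a circle \cite{Ha}. For positive $V_j$, regime (B) is also closely related to the classical asymptotics of coefficients of large powers; see \cite[Section VIII.8]{FS}, \cite{FM} and the recent short proof in \cite[Appendix A]{LS}. That proof, too, has to control the integrand away from the saddle point.

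We work with $Y_x$ itself. The function $y_+^ke^{-uy}$ is already close to a Gaussian bell, so we have to estimate the mean of a smooth bounded function instead of the mass of an atom. For this purpose no decay of the characteristic function is needed: Taylor's formula and the trivial bound $1$ on its modulus are enough. The outcome is inequality (2.7), which is valid for every $k$ and bounds the relative error in (1.9).

Section 2 contains the whole proof of Theorem 1.1, together with Corollaries A and B. The remaining sections are complements. Section 3 gives Corollary C and examples, and Section 4 gives the correction factor for weights with non-negative moments.

\section{Proof of Theorem 1.1}

Our starting point is the well-known bound $\bE Y_+^k\le(k/(eu))^k\,\bE e^{uY}$, which Ahle \cite{Ah} applied to Poisson moments with the choice (1.6) of $u$. We compute the factor that this bound loses. The tool is the change of measure of Esscher \cite{Es}, used in the way Bahadur and Ranga Rao \cite{BR} use it to refine the Chernoff bound. The comparison with a normal law is a Fourier form of Lindeberg's replacement argument \cite{Li}. Exact Fourier--Laplace formulas for $\bE Y_+^k$, related to the approximate one below, are given by Pinelis \cite{Pi}. We borrow ideas from these works but use none of their results.

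\subsection{Gaussian approximation of the power function}

For real $w$ and $k\ge1$, let
$$
g_k(w)=\left(1+{w\over\sqrt k}\right)_+^k e^{-w\sqrt k}.
$$

\n {\bf Lemma 2.1.} {\it We have $0\le g_k(w)\le1$ and $|g_k(w)-e^{-w^2/2}|\le2/\sqrt k$.}

\vs\n {\it Proof of Lemma 2.1.} The case $w=0$ is trivial. If $w\le-\sqrt k$, then $g_k(w)=0$ and $e^{-w^2/2}\le e^{-k/2}\le1/\sqrt k$. Otherwise put $s=w/\sqrt k>-1$. By the mean value theorem for integrals,
$$
s-\ln(1+s)=\int_0^s{t\,dt\over1+t}={s^2\over2(1+\xi)}
$$
for some $\xi$ between $0$ and $s$. In terms of $f(y)=\exp\{-1/(2y^2)\}$, $y>0$, this gives
$$
g_k(w)=f\big(\sqrt{1+\xi}/|w|\big),\qquad\hbox{while}\qquad e^{-w^2/2}=f\big(1/|w|\big).
$$
The two arguments differ by at most $|\xi|/|w|\le1/\sqrt k$. It remains to note that $0\le f\le1$ and $0\le f'\le(3/e)^{3/2}<2$. \hfill$\Box$

\subsection{Change of measure and the main estimate}

Fix $k\ge1$, $x>0$ and a real $v$ with $0<|v|<u_0$. Write $Y=Y_x$ and $H_3(v)=\bE|X|^3e^{vX}$. Conditioning on $N_x$ shows that
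$$
\bE e^{zY}=\exp\big\{x(\bE e^{zX}-1)\big\},\qquad |{\rm Re}\,z|<u_0 .
\eqno (2.1)
$$
We are going to estimate
$$
I(v)={\bE(vY)_+^k\over(k/e)^k\,e^{x(H(v)-1)}}
\eqno (2.2)
$$
in terms of the three numbers
$$
a={xvH'(v)-k\over\sqrt k},\qquad b={xv^2H''(v)\over k},\qquad c={x|v|^3H_3(v)\over k^{3/2}} .
\eqno (2.3)
$$

\n {\bf Lemma 2.2.} {\it We have $0\le I(v)\le1$ and}
$$
\left|\,I(v)-{1\over\sqrt{1+b}}\exp\left\{-{a^2\over2(1+b)}\right\}\right|\le{2\over\sqrt k}+{c\over1+b}.
\eqno (2.4)
$$

\n {\it Proof of Lemma 2.2.} Define the tilted expectation $\tE F=\bE(Fe^{vY})/\bE e^{vY}$, and put $W=(vY-k)/\sqrt k$. Since $(vY)_+^k=(k/e)^ke^{vY}g_k(W)$, we have
$$
I(v)=\tE\,g_k(W).
$$
By Lemma 2.1, $I(v)$ lies in $[0,1]$ and differs from $\tE e^{-W^2/2}$ by at most $2/\sqrt k$.

According to (2.1), $\tE e^{itW}=e^{\psi(t)}$ for real $t$, where
$$
\psi(t)=x\,\bE\Big[e^{vX}\big(e^{itvX/\sqrt k}-1\big)\Big]-it\sqrt k,\qquad{\rm Re}\,\psi(t)\le0 .
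$$
Let $q(t)=iat-bt^2/2$. The bound $|e^{iy}-1-iy+y^2/2|\le|y|^3/6$ gives $|\psi(t)-q(t)|\le c|t|^3/6$. Hence, for all real $t$,
$$
\big|e^{\psi(t)}-e^{q(t)}\big|
=\left|\big(\psi(t)-q(t)\big)\int_0^1e^{(1-s)\psi(t)+sq(t)}ds\right|
\le{c|t|^3\over6}\int_0^1e^{-sbt^2/2}\,ds .
\eqno (2.5)
$$

Let $\eta$ be a standard normal variable. The identity $e^{-w^2/2}=\bE e^{i\eta w}$ and Fubini's theorem give $\tE e^{-W^2/2}=\bE e^{\psi(\eta)}$, while
$$
\bE e^{q(\eta)}={1\over\sqrt{1+b}}\exp\left\{-{a^2\over2(1+b)}\right\}.
$$
By scaling, $\bE|\eta|^3e^{-sb\eta^2/2}=(1+sb)^{-2}\,\bE|\eta|^3$, and $\bE|\eta|^3<2$. Averaging (2.5) at $t=\eta$, we obtain
$$
\big|\bE e^{\psi(\eta)}-\bE e^{q(\eta)}\big|\le c\int_0^1{ds\over(1+sb)^2}={c\over1+b}.
$$
This proves (2.4). \hfill$\Box$

\subsection{Proof of Theorem 1.1 and Corollaries A and B}

From now on we write $x,u,\chi,D,M_k^\pm$ for $x_k,u_k,\chi_k,D_k,M_k^\pm(x_k)$. Functions written without an argument are evaluated at $u$, and $a,b,c$ are the numbers (2.3) for $v=u$.

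Equation (1.6) reads $xuH'=k$. Thus $a=0$, $b=\chi u^2H''=uH''/H'$, and
$$
R_k=\left({k\over eu}\right)^k{e^{x(H-1)}\over\sqrt{1+b}},\qquad
{M_k^+\over R_k}=\sqrt{1+b}\;I(u),\qquad
{M_k^-\over R_k}=\sqrt{1+b}\;e^{-D}I(-u).
\eqno (2.6)
$$
Multiplying (2.4) by $\sqrt{1+b}$, we get
$$
\left|{M_k^+\over R_k}-1\right|\le{2\over\sqrt k}+2\vep_k,\qquad
\vep_k=\sqrt{b\over k}+{c\over\sqrt b}={H''+uH_3\over H'\sqrt{xH''}} .
\eqno (2.7)
$$
To prove (1.9), it suffices to check that $\vep_k\to0$.

\vs\n {\it Regime (B), and regime (A) with $V_1\ge0$.} We have $\vep_k=\sqrt{b/k}\,(1+uH_3/H'')$. In (B), both $u$ and $b$ are constant. In (A), the function $uH'(u)$ increases strictly from $0$, so that $u\to0$. Then $H''\to V_2>0$ and $H'=V_1+V_2u(1+o(1))$, and $b$ remains bounded. In both cases $\vep_k=O(k^{-1/2})$.

\vs\n {\it Regime (C).} Here $uH'\to\infty$, so $u\to u_0$, and the convex function $H$ increases near $u_0$. For large $k$ we therefore have $r\le u$ and $H(u-r)\le H(u+r)$. The inequality
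$$
|y|^j\le j!\,r^{-j}\big(e^{ry}+e^{-ry}\big)
\eqno (2.8)
$$
with $j=2,3$ now gives $H''\le4rQ$ and $H_3\le12Q$, whence $H''+uH_3\le16uQ$. By convexity, $H\le1+uH'\le2uH'$ for large $k$. Consequently,
$$
\vep_k\le{16\,uQ\over H'\sqrt{xH''}}\le
32\cdot{Q\over\sqrt x\,(H'')^{1+\alpha}}\cdot{u\,(H'')^{(3+2\alpha)/4}\over H}\cdot{u\over(H'')^{(1-2\alpha)/4}} .
\eqno (2.9)
$$
The first two fractions on the right tend to zero by (1.10) and (1.5). The third is bounded, because $\alpha<1/2$ and $H''(u)\ge w^2P(X\ge w)\,e^{uw}$, where $w>0$ is fixed so that $P(X\ge w)>0$. This completes the proof of (1.9).

\vs
In the cases just considered, (1.2) and (1.9) show that (1.8) is equivalent to $M_k^-=o(M_k^+)$.

There remains regime (A) with $V_1<0$, where we show that both statements fail. In this case $H'$ is negative on some interval $[0,u_*]$ with $u_*>0$, so $u>u_*$. Since $x(H-1)\le xuH'=k$ and $I(u)\le1$, relations (2.6) show that $R_k$ and $M_k^+$ are at most $(k/u_*)^k$. On the other hand, Jensen's inequality gives $M_k^-\ge(\chi k|V_1|)^k$, and $\chi\to\infty$. Hence $M_k^-/M_k^+\to\infty$ and $|M_k(x)|/R_k\to\infty$. Theorem 1.1 and the remark after it are proved. \hfill$\Box$

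\vs
We turn to the corollaries. From (2.6) and $I(-u)\le1$ we get
$$
0\le M_k^-/R_k\le\sqrt{1+b}\;e^{-D}.
\eqno (2.10)
$$
In regime (B), and in regime (A) with $V_1\ge0$, the number $b$ is bounded, so $D\to+\infty$ implies (1.8).

\vs
A. The case $V_1<0$ was treated above, and for $V_1=0$ the condition $D\to+\infty$ is assumed. If $V_1>0$, then $D=2xuV_1(1+o(1))=2k(1+o(1))$.

\vs
B. Here $D=\chi k\,(H(u)-H(-u))$ is a positive constant times $k$. \hfill$\Box$

\section{The third asymptotic regime}

When $\chi_k\to0$, the number $b$ may be unbounded. We first show that $e^{-D}$ compensates for this in (2.10) under the assumption of Corollary C, and then look at the weights considered in \cite{K20}. Below, $A\gg B$ means that $A/B\to\infty$.

\subsection{Proof of Corollary C}

By assumption, $D$ is at least a positive constant times $xH$ for large $k$. Since $H''\le4rQ$ and $r$ is bounded, (1.10) implies $x\gg(H'')^{-2\alpha}$. Together with (1.5), this gives
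$$
D\gg u\,(H'')^{3(1-2\alpha)/4}.
$$
Both $u$ and $H''$ are bounded away from zero, and $b=\chi u^2H''\le u^2H''$ for large $k$. Therefore $D\gg1+\ln(1+b)$, and the right-hand side of (2.10) tends to zero. \hfill$\Box$

\subsection{Gamma distribution}

For the gamma law with shape $m$ and scale $\theta$, we have $X\ge0$, $H(u)=(1-\theta u)^{-m}$ and $H_3=H'''$. As $u\to1/\theta$, the definition in (2.7) gives
$$
\vep_k=O\big(x^{-1/2}(1-\theta u)^{m/2-1}\big).
$$
Thus, if $\chi_k\to0$ and $\inf_kx_k>0$, relation (1.8) holds for every $m>2$. The range obtained in \cite{K20} is $m>8$.

\subsection{Normal and bounded weights}

If $X$ is normal with mean $\mu$ and variance $s^2>0$, then $\ln H(u)$, $\ln H(u+1)$ and $\ln H''(u)$ are all equivalent to $s^2u^2/2$ as $u\to\infty$. If $X$ is bounded with essential supremum $\nu>0$, they are all equivalent to $\nu u$. In both cases (1.4) and (1.5) hold for every $\alpha\in(0,1/2)$.

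Let $\chi_k\to0$ and $\inf_kx_k>0$. For normal weights with $\mu>0$ we have $H(-u)/H(u)=e^{-2\mu u}$, and Corollary C gives (1.8). For the centered normal, centered Bernoulli and symmetric triangular laws, $M_k^-=M_k^+$, so that $M_k(x_k)=2R_k(1+o(1))$ along even $k$.

\section{Supplementary result for non-negative moments}

Applying Lemma 2.2 with $v=-u$, we can replace the bound (2.10) by an asymptotic equality.

\vs\n {\bf Proposition 4.1.} {\it Under the assumptions of Theorem 1.1, suppose also that $V_j\ge0$ for all $j$. Then, in each of the regimes (A), (B) and (C),
$$
M_k(x_k)=R_k\big(1+(-1)^ke^{-D_k}+o(1)\big).
\eqno (4.1)
$$
In particular, (1.8) holds if and only if $D_k\to\infty$.}

\vs\n {\it Proof of Proposition 4.1.} By (1.2) and (1.9), we have to show that $M_k^-/R_k-e^{-D}\to0$. Let $a_-,b_-,c_-$ be the numbers (2.3) for $v=-u$.

First, $c_-/\sqrt b=uH_3(-u)/(H'\sqrt{xH''})$ tends to zero. In (A) and (B) this holds because $H_3(-u)/H_3(u)$ is bounded and $\vep_k\to0$. In (C), the non-negativity of the $V_j$ gives $H(-u\pm r)\le H(u+r)$, so $H_3(-u)\le12Q$ by (2.8), and (2.9) applies. Hence
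$$
\delta=\sqrt{1+b\over k}+{c+c_-\over\sqrt{1+b}}\to0 .
$$

Put $\lambda_j=xV_ju^j/j!\ge0$, $\sigma^2=k(1+b)$ and $L=3\delta/(1+b)$. Then $L\to0$, $D=2\sum_{j\ {\rm odd}}\lambda_j$, and
$$
\sum_{j\ge1}(j/\sigma)^3\lambda_j={k+3kb+xu^3H'''\over\sigma^3}\le{3\over\sigma}+{c\over(1+b)^{3/2}}\le L .
$$

For those $k$ with $e^{-D}\le L$, both $e^{-D}$ and $M_k^-/R_k$ lie in $[0,3\delta]$ by (2.10), which is enough. Along the remaining $k$ we have $0\le D<\ln(1/L)$, and H\"older's inequality yields
$$
S_p=\sum_{j\ {\rm odd}}(j/\sigma)^p\lambda_j\le D^{1-p/3}L^{p/3}\to0,\qquad p=1,2 .
$$
Comparing the power series in (2.3) at $u$ and at $-u$, we find
$$
{|a_-|\over\sqrt{1+b}}=2S_1,\qquad 0\le{b-b_-\over1+b}\le2S_2 .
$$
Lemma 2.2 with $v=-u$ now gives $\sqrt{1+b}\;I(-u)=1+o(1)+O(\delta)$. Since $e^{-D}\le1$, the claim follows from (2.6). \hfill$\Box$

\vs
The correction in (4.1) is not confined to symmetric weights. Let $X$ take the values $2$ and $-1$ with probabilities $1/3$ and $2/3$. Then $V_j\ge0$ for all $j$, $V_1=0$ and $V_2=V_3=2$. In regime (A),
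$$
u_k=\sqrt{k\over2x_k}\,\big(1+o(1)\big),\qquad D_k=\sqrt{k^3\over18\,x_k}\,\big(1+o(1)\big),
$$
so that for these weights (1.8) holds in this regime exactly when $x_k=o(k^3)$.

\end{document}
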